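# Data Source Selection by Model Averaging: Nearly Tight Approximation Bounds in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm FDSS selects $c$ of $N$ data sources for federated learning. It has approximation ratio $1-1/e$ when the gain of a subset is monotone and submodular. In its implementation, a subset is scored by validating the average of its local models. We ask how far this structure allows the ratio to be improved. Throughout, the models have $d$ parameters and equal weights, the validation loss is convex, and the gain is assumed to be monotone and submodular. We prove that the worst-case ratio of FDSS is $1-\Theta(d/c)$ for $16\le d\le c$. We then give a randomized algorithm that also uses subgradients of the loss, runs in expected polynomial time, and has ratio $1-O(d^2\log^{3/2}N/c^2)$. This is optimal up to the logarithmic factor when $\log c\ll d\le c$. For sufficiently large $d\le c$, we construct instances with $N=2c$ on which every algorithm loses an $\Omega(d^2/c^2)$ fraction of the optimum unless it makes $e^{\Omega(d)}$ value and subgradient queries.

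**Keywords:** Federated learning · Data source selection · Submodularity · Query complexity

## 1 Introduction

A federated learning server with a limited budget must decide which data sources to recruit. Zhang et al. [20] treat this decision as monotone submodular maximization. They verify submodularity of the expected generalization error reduction in a Gaussian model, and obtain the ratio $1-1/e$ for their greedy algorithm FDSS from the classical analysis [12]. To avoid retraining, FDSS scores a subset by averaging its local models and testing the average on a validation set. The same score drives greedy model soups [19]. It is a special kind of set function, because it sees a subset only through one point of $\mathbb R^d$.

Earlier work that bears on the best possible ratio is of two kinds. The first kind exploits submodularity. In general, $1-1/e$ cannot be improved with polynomially many value queries [11, 18]. Better guarantees are known under additional hypotheses, such as bounded curvature [17], discrete concavity [16] or concave coverage structure [4]. The second kind exploits convexity and low dimension, mainly in experimental design, by rounding a convex relaxation [1, 10, 13, 14]. The loss is then limited by the integrality gap, which is already of order (number of parameters)/(budget) for A-optimal design [13].

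In this paper, we study the two structures together. We replace validation accuracy by a convex validation loss, and we take monotonicity and submodularity of the resulting gain as an assumption. No smoothness, boundedness or data distribution is assumed. We obtain the following results.

- **The ratio of FDSS.** FDSS attains a $1-3d/c$ fraction of the gain of the *entire* federation (Theorem 1). For $16\le d\le c$, it can lose a $d/(250c)$ fraction against the best $c$ sources (Theorem 3). On the same instances, the natural convex relaxation has a gap of order $d/c$.
- **A better algorithm.** With access to subgradients, the algorithm FDSS-r has ratio $1-O(d^2\log^{3/2}N/c^2)$ (Theorem 2). For $c\gg d\log^{3/2}N$, its loss is below both the worst-case loss of FDSS and the integrality gap.
- **The limit for all algorithms.** For sufficiently large $d\le c$ and $N=2c$, a loss of $\Omega(d^2/c^2)$ is unavoidable with $e^{\gamma d}$ queries, where $\gamma>0$ is an absolute constant (Theorem 4). This holds even if the algorithm knows all local models and may query the loss and a subgradient anywhere.

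These bounds concern budgets larger than the dimension. Section 4.2 also shows that $1-1/e$ remains optimal when $d\ge N$ is allowed, and that hard instances with $c\gg d\log c$ must use parameters with many bits. To our knowledge, the dependence of the optimal ratio on $d/c$ has not been determined before.

## 2 Problem Statement

### 2.1 Data Source Selection by Model Averaging

Let $\mathcal F=\{1,\dots,N\}$ be the federation, with $N\ge2$. Source $i$ holds a trained model $\omega_i\in\mathbb R^d$, where $d\ge1$. As in the analysis of [20], the sources have equal weights, so a nonempty $F\subseteq\mathcal F$ yields the model $\omega_F=\frac1{|F|}\sum_{i\in F}\omega_i$. Given an initial model $\omega_0$ and a validation loss $L:\mathbb R^d\to\mathbb R$, the gain is

$$g(F)=L(\omega_0)-L(\omega_F),\qquad g(\emptyset)=0. \tag{1}$$

**Definition 1.** *An instance consists of models $\omega_0,\dots,\omega_N$, a budget $1\le c\le N$, and a convex loss $L$ for which $g$ is monotone and submodular. The goal is to approximate*

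$$\mathrm{OPT}=\max_{|F|\le c}g(F).$$

*An algorithm is given the models and the budget. A query at $\omega\in\mathbb R^d$ returns $L(\omega)$ and a subgradient chosen by the instance.*

Running time counts queries and operations on real numbers. We write $\Delta(j|F)=g(F+j)-g(F)$. FDSS builds $\emptyset=G_0\subset G_1\subset\dots\subset G_c$ by repeatedly adding a source of largest marginal gain.

For a vector $p$, we write $p(F)=\sum_{i\in F}p_i$, and $p^+,p^-$ for its positive and negative parts. In Sections 2 and 3 we scale $L$ so that $g(\mathcal F)=1$; the case $g(\mathcal F)=0$ is trivial. The results of these two sections also hold with $d$ replaced by the dimension of the affine hull of $\omega_1,\dots,\omega_N$.

### 2.2 Submodularity Analysis of Model Averaging

One subgradient assigns a score to every source. For a nonempty $M$ and $\xi\in\partial L(\omega_M)$, define the *scores at $M$* by $p_i=\langle\xi,\omega_M-\omega_i\rangle$. They are an affine function of $\omega_i$, and $p(M)=0$. Convexity gives

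$$g(F)\le g(M)+\frac{p(F)}{|F|}\qquad\text{for all }F\ne\emptyset. \tag{2}$$

Taking $F=\{i\}$ and $F=M-i$ gives

$$p_i\ge-1\quad(i\in\mathcal F),\qquad p_i\le(|M|-1)\,\Delta(i|M-i)\quad(i\in M). \tag{3}$$

If $|M|=1$, the second inequality reads $0\le0$.

**Theorem 1.** *On every instance, $g(G_c)\ge(1-3d/c)\,g(\mathcal F)$.*

*Proof.* Fix $k<c$ and let $\Delta_k=g(G_{k+1})-g(G_k)$. By Carathéodory's theorem, there are $S\subseteq\mathcal F\setminus G_k$ with $|S|\le d+1$ and weights $\lambda_s\ge0$ such that

$$\sum_{s\in S}\lambda_s=N-k,\qquad \sum_{s\in S}\lambda_s\omega_s=\sum_{i\notin G_k}\omega_i .$$

Let $p$ be the scores at $M=G_k\cup S$. Since $p(G_k)=-p(S)$, we have

$$p(\mathcal F)=\sum_{s\in S}(\lambda_s-1)p_s .$$

By (3) and submodularity, $-1\le p_s\le(k+d)\Delta_k$ for $s\in S$. The terms with $\lambda_s\ge1$ therefore contribute at most $N(k+d)\Delta_k$. Since $N-k\ge|S|$, at most $d$ terms have $\lambda_s<1$, and each contributes at most $1$. Submodularity also gives $g(M)\le g(G_k)+(d+1)\Delta_k$. Hence (2) with $F=\mathcal F$ yields

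$$1\le g(G_k)+(k+2d+1)\Delta_k+d/N .$$

Thus $\delta_k=1-d/N-g(G_k)$ satisfies $\delta_{k+1}\le\frac{k+2d}{k+2d+1}\delta_k$. The product telescopes to $\delta_c\le\frac{2d}{c+2d}$, and $d/N\le d/c$. ∎

It follows that a small excess over the budget is cheap to remove.

**Corollary 1.** *If $|M|=c+K$ with $K\ge1$, then FDSS run inside $M$ returns a set of $c$ sources with gain at least $(1-12dK/c^2)\,g(M)$.*

*Proof.* Continue FDSS until it exhausts $M$. The increments $\Delta_k$ are nonincreasing. Theorem 1 for the federation $M$ and the budget $k_0=\lceil c/2\rceil$ gives

$$(c-k_0+1)\Delta_c\le g(M)-g(G_{k_0})\le\frac{3d}{k_0}\,g(M).$$

So $\Delta_c\le12d\,g(M)/c^2$. Finally, $g(M)-g(G_c)\le K\Delta_c$. ∎

## 3 Data Source Selection Algorithms

By Corollary 1, it suffices to nearly match OPT with $O(d\log^{3/2}N)$ extra sources. We do this by alternating a rounding step and a cutting step, in the manner of round-or-cut algorithms [5].

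### 3.1 Rounding a Fractional Selection

Put $v_i=(\omega_i,1)$. We round a fractional selection $x$ to a set whose sum is reproduced exactly by weights lying, up to a small error, between $x$ and $1$. The construction combines log-determinant weights, as in D-optimal design [9], with the following result.

**Gram–Schmidt walk** [3, Theorem 1.3]. *Given vectors $a_i$ of Euclidean norm at most 1 and numbers $\chi_i^0\in[-1,1]$, a randomized polynomial-time algorithm outputs signs $\chi_i$ such that $Y=\sum_i(\chi_i-\chi^0_i)a_i$ satisfies $\mathbb E\,e^{\langle z,Y\rangle}\le e^{20\|z\|^2}$ for all $z$.*

In particular, $\Pr(|\langle z,Y\rangle|>t\|z\|)\le2e^{-t^2/80}$.

**Lemma 1.** *Given $x\in[0,1]^N$ and $0<\varepsilon\le1/N$, one can find, in expected time polynomial in $N,d,1/\varepsilon$, a set $M$ and a vector $y\in\mathbb R^N$ with*

$$\sum_{i\in M}v_i=\sum_iy_iv_i,\qquad x_i-\varepsilon\le y_i\le1+\varepsilon\ \text{ for all } i,$$

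$$|M|\le\sum_ix_i+O\big(d\sqrt{\log N}\,\log(N/\varepsilon)\big).$$

*Proof.* Work in the span of the $v_i$, which has dimension $D\le d+1$. Set

$$\Lambda=\sqrt{80\ln(4N)},\quad \theta=(\varepsilon/\Lambda)^2,\quad \kappa_i=\frac{1-x_i}{4\Lambda},\quad H=D\ln(1+1/\theta).$$

For $\pi\in[0,1]^N$, define

$$W(\pi)=\sum_i(\pi_i+\theta)v_iv_i^\top,\qquad \ell_i(\pi)=v_i^\top W(\pi)^{-1}v_i\le1/\theta,$$

$$\psi(\pi)=\ln\det W(\pi)-\ln\det W(0)-\sum_i\pi_i .$$

The function $\psi$ is concave, with $\partial_i\psi=\ell_i-1$. Since $W(\pi)\preceq(1+1/\theta)W(0)$, we have $\psi(\pi)\le H-\sum_i\pi_i$.

For $T\subseteq\mathcal F$, let $\Psi(T)$ be the maximum of $\psi$ over the box where $0\le\pi_i\le\kappa_i$ for all $i$ and $\pi_i=0$ for $i\in T$. Then $0\le\Psi(T)\le H$.

*Step 1: forcing sources.* Start with $T=\emptyset$. Find $\pi$ in the box with $\psi(\pi)\ge\Psi(T)-0.1$. Projected gradient ascent does this in polynomial time, since $|\partial_i\psi|\le1/\theta$. If some $i\notin T$ has $\ell_i(\pi)>4$, add it to $T$ and repeat. There are at most $N$ additions.

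We claim that adding $i$ lowers $\Psi$ by at least $\kappa_i$. Let $\pi^*$ be an exact maximizer, and let $\mu_1,\dots,\mu_D$ be the eigenvalues of $W(\pi^*)^{-1}W(\pi)$. Then

$$\psi(\pi)=\psi(\pi^*)+\langle\nabla\psi(\pi^*),\pi-\pi^*\rangle-\sum_j(\mu_j-1-\ln\mu_j).$$

The inner product is nonpositive, so each $\mu_j-1-\ln\mu_j\le0.1$. This forces $\mu_j>1/2$, and hence $\ell_i(\pi^*)\ge\ell_i(\pi)/2>2$. Therefore $\partial_i\psi(\pi^*)>1$ and $\pi_i^*=\kappa_i$.

Now take any $\pi'$ in the box of $T+i$. By optimality of $\pi^*$ over a box, every term $\partial_j\psi(\pi^*)(\pi'_j-\pi^*_j)$ is nonpositive. The term $j=i$ is at most $-\kappa_i$. Concavity gives $\psi(\pi')\le\Psi(T)-\kappa_i$, which proves the claim.

On termination we therefore have

$$\kappa(T)\le H,\qquad\sum_i\pi_i\le H+0.1,\qquad\ell_i\le4\ \ (i\notin T), \tag{4}$$

where $\ell_i=\ell_i(\pi)$. Write $W=W(\pi)$.

*Step 2: rounding the rest.* Let $\bar x_i=1$ for $i\in T$, and $\bar x_i=x_i+2\Lambda\pi_i\le1$ otherwise. Run the walk on the vectors $\frac12W^{-1/2}v_i$, $i\notin T$, starting from $\chi_i^0=2\bar x_i-1$. Let $M$ consist of $T$ and the sources with sign $+1$.

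The rounding error $E=\sum_{i\in M}v_i-\sum_i\bar x_iv_i$ satisfies $W^{-1/2}E=Y$. By a union bound, with probability at least $1/2$,

$$|\langle W^{-1}E,v_i\rangle|\le\Lambda\sqrt{\ell_i}\qquad\text{for all }i\in\mathcal F.$$

Repeat the walk until this holds.

By the definition of $W$, we have $E=\sum_i\zeta_iv_i$ with $\zeta_i=(\pi_i+\theta)\langle W^{-1}E,v_i\rangle$. For every $i$, either $\pi_i=0$ or $\ell_i\le4$. Also $\theta\Lambda\sqrt{\ell_i}\le\Lambda\sqrt\theta=\varepsilon$. Hence $|\zeta_i|\le2\Lambda\pi_i+\varepsilon$.

Put $y=\bar x+\zeta$. Then $|y_i-1|\le\varepsilon$ on $T$. Outside $T$,

$$x_i-\varepsilon\le y_i\le x_i+4\Lambda\pi_i+\varepsilon\le1+\varepsilon .$$

The last coordinate of the $v_i$ gives $|M|=\sum_iy_i$. By (4), this is at most $\sum_ix_i+4\Lambda(2H+0.1)+N\varepsilon$. ∎

### 3.2 Selection with Gradient Cuts

Let $\varepsilon=1/(8N^4)$ and $X=\{x\in[0,1]^N:\sum_ix_i=c\}$. FDSS-r starts from any $x\in X$. It repeats the first two steps below for $N/\varepsilon^4+1$ rounds, and then performs the third.

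- **Rounding.** Apply Lemma 1 to the vector with entries $\min\{1,x_i+2\varepsilon\}$. This gives $M$ and $y$ with
$$\max\{\varepsilon,(1-\varepsilon)x_i\}\le y_i\le1+\varepsilon. \tag{5}$$
In particular $|M|=\sum_iy_i>0$.
- **Truncated Gradient Cut.** Query $\omega_M$ and compute the scores $p$ at $M$. If $p^+\neq0$, replace $x$ by the Euclidean projection of $x+\varepsilon^2p^+/\|p^+\|_2$ onto $X$.
- **Trimming.** Take the set $M$ of largest gain over all rounds. Return it if $|M|\le c$. Otherwise return the result of FDSS inside $M$.

The cut discards the negative scores. Monotonicity permits this, and it is what lets the algorithm go below the integrality gap.

**Approximation Ratio and Time Complexity.** We have not tried to optimize the degree of the polynomial.

**Theorem 2.** *On every instance, FDSS-r runs in expected time polynomial in $N$ and $d$. It returns at most $c$ sources, with gain at least*

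$$\Big(1-O\Big(\frac{d^2\log^{3/2}N}{c^2}\Big)\Big)\,\mathrm{OPT}.$$

*Proof.* The running time follows from Lemma 1. Fix an optimal set $A$ with $|A|=c$. Call a round *bad* if $g(M)<\mathrm{OPT}-8N\varepsilon$.

In a bad round, let $B=\{i:p_i<0\}$ and $\beta=\sum_ip_i^-$. By (3), $\beta\le N$. Monotonicity and (2) give

$$\mathrm{OPT}\le g(A\cup B)\le g(M)+\frac{p^+(A)-\beta}{|A\cup B|}.$$

Therefore

$$p^+(A)\ge\beta+8N\varepsilon. \tag{6}$$

The scores are linear in $v_i$, so $\sum_iy_ip_i=p(M)=0$. Hence

$$\sum_iy_ip_i^+=\sum_iy_ip_i^-\le(1+\varepsilon)\beta .$$

The two lower bounds in (5) now give

$$\|p^+\|_2\le\frac{2N}{\varepsilon},\qquad\langle p^+,x\rangle\le\frac{1+\varepsilon}{1-\varepsilon}\,\beta\le\beta+4N\varepsilon .$$

Together with (6), this shows that $\langle p^+/\|p^+\|_2,\mathbf 1_A-x\rangle\ge2\varepsilon^2$. Projection onto $X$ does not increase the distance to $\mathbf 1_A$. So a bad round lowers $\|x-\mathbf 1_A\|_2^2$ by at least $4\varepsilon^4-\varepsilon^4\ge\varepsilon^4$. This quantity is initially at most $N$, so not every round is bad.

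Submodularity gives $\mathrm{OPT}\ge1/N$. The best set thus has

$$g(M)\ge\mathrm{OPT}-N^{-3}\ge(1-N^{-2})\,\mathrm{OPT}.$$

By Lemma 1, $|M|\le c+O(d\log^{3/2}N)$. Corollary 1 completes the proof, since $N^{-2}\le c^{-2}$. ∎

## 4 Lower Bounds

### 4.1 Instance Settings

A hard instance needs far more useful sources than dimensions. We obtain them from widely spaced points on the moment curve, whose average reveals how many points were averaged.

**Target Gains.** Let $u_1,\dots,u_N\in\mathbb R^q_{\ge0}$ and $u(F)=\sum_{i\in F}u_i$. Let $f:2^{\mathcal F}\to[0,1]$ be monotone and submodular with $f(\emptyset)=0$. Suppose that, for a finite set of indices $\alpha$,

$$f(F)=\min_\alpha\big(b_\alpha+\langle w_\alpha,u(F)\rangle\big),\qquad b_\alpha\in[0,1],\quad w_\alpha\in\mathbb R^q_{\ge0}. \tag{7}$$

For an integer $1\le r\le N$, put $\rho_k=2-k/r$ for $0\le k\le r$, and $\rho_k=r/k$ for $k\ge r$. The target gain is

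$$\tilde g(F)=4-(2-f(F))\,\rho_{|F|}. \tag{8}$$

On sets of size $c\ge r$, it equals a constant plus $(r/c)f$.

**Models and Loss.** For a large number $R$, let $t_i=R^i$ and $s_i=(t_i,t_i^2,\dots,t_i^{2r})$. The models are

$$\omega_i=(s_i,u_i,0)\quad(i\in\mathcal F),\qquad\omega_0=(s_1,u_1,4).$$

For $|T|\le r$, let $Q_T$ be the affine function on $\mathbb R^{2r}$ with

$$Q_T(t,\dots,t^{2r})=\prod_{l\in T}(1-t/t_l)^2 .$$

Define

$$C_j(s)=\min_{|T|=j}Q_T(s),\qquad\Gamma(\tau,u)=\max_\alpha\big[(2-b_\alpha)\tau-\langle w_\alpha,u\rangle\big].$$

The function $C_j$ is a discrete version of the classical Christoffel function at $0$. The loss is

$$L(s,u,z)=\max\Big\{z,\ \ \Gamma\big((1-C_r(s))^+,\,ru\big),\ \ \max_{1\le j<r}\big[\rho_j\Gamma(1,ju)-8N\,C_j(s)\big]\Big\}. \tag{9}$$

**Lemma 2.** *Let $\eta>0$. If $R$ is large enough in terms of $N,r,\eta$ alone, these data form an instance in dimension $2r+q+1$. Its gain satisfies $g\le4$ and $|g-\tilde g|\le\eta$ on all sets.*

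*Proof.* Each $C_j$ is concave, and $\Gamma$ is convex and nondecreasing in $\tau$. So $L$ is convex.

*Values.* Let $|F|=k\ge1$, and let $s_F$ be the average of the $s_i$ over $F$. If $j\ge k$, choosing $T\supseteq F$ shows that $C_j(s_F)=0$. If $j<k$, we claim that

$$(1-1/R)^{2r}(1-j/k)\le C_j(s_F)\le1-j/k. \tag{10}$$

For the lower bound, $|1-t_i/t_l|\ge1-1/R$ whenever $i\ne l$ and $R\ge2$, and at least $k-j$ members of $F$ lie outside $T$. For the upper bound, let $T$ consist of the $j$ largest members of $F$. Then $Q_T(s_i)\le1$ for the remaining members.

For large $R$, (10) gives $C_j(s_F)\ge1/(2N)$ when $j<k$. Also $\rho_j\Gamma(1,ju)\le4$ for $u\ge0$. So at $\omega_F$, the terms of (9) with $j<\min\{k,r\}$ are nonpositive.

Suppose $k\le r$, and regard the middle term of (9) as the term $j=r$. For $j\ge k$, the $j$-th term is

$$\rho_j\,\Gamma\big(1,(j/k)u(F)\big)\le\rho_k(2-f(F)),$$

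with equality at $j=k$. Hence $L(\omega_F)=\rho_k(2-f(F))$.

Suppose $k>r$. By (10), $1-C_r(s_F)\in[r/k,\ r/k+2r/R]$. Moreover $\Gamma$ is 2-Lipschitz in $\tau$, and

$$\Gamma\big(r/k,(r/k)u(F)\big)=\rho_k(2-f(F)).$$

So $L(\omega_F)$ is within $4r/R$ of this value.

Since $L(\omega_1)\le4$, we have $L(\omega_0)=4$. Thus $g=\tilde g$ on sets of size at most $r$, and $|g-\tilde g|\le4r/R$ on all sets. Also $g\le4$, because $L(\omega_F)\ge0$.

*Monotonicity and submodularity.* The function $a=2-f$ is at least 1, nonincreasing and supermodular. The sequence $\rho_k$ is positive, strictly decreasing and convex. For $|F|=k$, every marginal of $\tilde g$ at $F$ is therefore at least $\rho_k-\rho_{k+1}>0$.

Write $a_0,a_i,a_j,a_{ij}$ for the values of $a$ at $F,F+i,F+j,F+i+j$. The second difference of $-\tilde g$ equals

$$\rho_{k+2}(a_{ij}-a_i-a_j+a_0)+(\rho_{k+1}-\rho_{k+2})(2a_0-a_i-a_j)+a_0(\rho_k-2\rho_{k+1}+\rho_{k+2}).$$

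This is at least $\rho_k-2\rho_{k+1}+\rho_{k+2}$, which is nonnegative for all $k$ and positive for $k\ge r-1$. The strict inequalities have margins independent of $f$, so they carry over to $g$ for large $R$. For $k\le r-2$, the functions $g$ and $\tilde g$ agree on all four sets. ∎

Instances can be padded with zero coordinates to any larger dimension. Below, $n=\min\{c,d\}$.

### 4.2 Hardness Results

**Results on FDSS.** A small trap for the greedy rule already makes Theorem 1 tight up to the constant.

**Theorem 3.** *If $n\ge16$, there is an instance with dimension $d$, budget $c$ and $N=2c$ on which*

$$g(G_c)\le\Big(1-\frac{n}{250c}\Big)\mathrm{OPT},$$

*however ties are broken.*

*Proof.* Take $c$ sources of type 1, with $u_i=(1,0)$, and $c$ sources of type 2, with $u_i=(0,1)$. If $F$ contains $k_1$ and $k_2$ sources of the two types, let

$$f(F)=\frac{\min\{3k_1+k_2,\,c\}+k_2}{2c}.$$

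This function is monotone and submodular, takes values in $[0,1]$, and has the form (7). Apply Lemma 2 with $r=\lfloor n/4\rfloor\ge n/5$. The dimension is $2r+3\le d$.

In each of the first $\lfloor c/3\rfloor$ steps, type 1 raises $f$ by $3/(2c)$ and type 2 raises it by $2/(2c)$. For small $\eta$, FDSS therefore picks type 1 in these steps. It ends with

$$f(G_c)\le1-\frac{\lfloor c/3\rfloor}{2c}\le\frac9{10}.$$

The set of all type 2 sources has $f=1$. By (8), $\mathrm{OPT}-g(G_c)\ge n/(50c)-2\eta$. Since $\mathrm{OPT}\le4$, the claim follows for small $\eta$. ∎

The natural convex relaxation minimizes $L(\frac1c\sum_ix_i\omega_i)$ over $x\in X$. On this instance, the point $x=(\frac12,\dots,\frac12)$ has gain $g(\mathcal F)\ge4-r/(2c)-\eta$, whereas $\mathrm{OPT}\le4-r/c+\eta$. So the integrality gap is $\Omega(n/c)$.

**Results on All Algorithms.** We now embed a hidden-partition function of Feige, Mirrokni and Vondrák [6]. To handle subgradients, we use the fact that a real-valued submodular function on $m$ elements can be minimized exactly and deterministically with $\mathrm{poly}(m)$ evaluations [15].

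**Theorem 4.** *There are absolute constants $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$, and consider any randomized algorithm that makes at most $e^{\gamma n}$ queries and returns at most $c$ sources. On some instance with dimension $d$, budget $c$ and $N=2c$, its expected gain is at most*

$$\Big(1-\gamma\,\frac{n^2}{c^2}\Big)\mathrm{OPT}.$$

*Proof.* Let $m=r=4\lfloor n/16\rfloor\in[n/8,n/4]$ and $S=\{1,\dots,m\}$. Split $S$ uniformly at random into halves $S_1,S_2$. For $A\subseteq S$, let $\sigma(A)=|A\cap S_1|-|A\cap S_2|$ and

$$h_0(A)=|A|(m-|A|),\qquad h(A)=h_0(A)+\big((|\sigma(A)|-m/4)^+\big)^2 .$$

The second differences of $h_0$ equal $-2$, and those of the added term lie in $[-2,2]$. So $h$ is submodular. Its marginals equal $m-1$ at the empty set and $-(m-1)$ for the last element added to $S$, so all of them lie in $[-m,m]$.

Hence $f_0(A)=\frac12(|A|+h(A)/m)$ is submodular with marginals in $[0,1]$. It follows that

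$$f_0(A)=\min_{B\subseteq S}\big(f_0(B)+|A\setminus B|\big).$$

Define

$$f(F)=\frac{f_0(F\cap S)+\frac12|F\setminus S|}{N}=\frac{|F|+h(F\cap S)/m}{4c}.$$

This function has the form (7) with $q=m+1$. Indeed, let $u_i$ be the $i$-th unit vector for $i\in S$, and the $(m+1)$-st unit vector for $i\notin S$. For $B\subseteq S$, take $b_B=f_0(B)/N$ and $w_B=(\mathbf 1_{S\setminus B},\frac12)/N$. Lemma 2 gives an instance in dimension $3m+2\le d$. Its models do not depend on the split.

*Simulating queries.* The loss (9) depends on the split only through $r$ values $\Gamma(\tau,u)$, each with $\tau\ge0$. A maximizing index for $\Gamma(\tau,u)$ is found by minimizing the submodular function

$$B\mapsto\tau f_0(B)+\sum_{i\in S\setminus B}u^{(i)},$$

where $u^{(i)}$ is the $i$-th coordinate of $u$. These indices determine $L$ and a subgradient, and we let the instance return that subgradient. Thus each query can be answered from $\mathrm{poly}(m)$ values of $h$.

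*Hiding the split.* Fix the algorithm's random choices and run the simulation with $h_0$ in place of $h$. Record all sets at which $h_0$ is evaluated, together with $F\cap S$, where $F$ is the output. This list has at most $e^{\gamma n}\mathrm{poly}(m)+1$ members and is independent of the split.

For a fixed $A$, Hoeffding's inequality for sampling without replacement [7] gives

$$\Pr(|\sigma(A)|>m/4)\le2e^{-m/32}.$$

For small $\gamma$ and large $n_0$, with probability at least $1/2$ we therefore have $h=h_0$ on the whole list. In that case the real run coincides with the simulated one, and $h(F\cap S)\le m^2/4$.

*The gap.* On this event, $f(F)\le(c+m/4)/(4c)$. On the other hand, $h(S_1)=5m^2/16$. So $S_1$ together with $c-m/2$ sources outside $S$ has $f=(c+5m/16)/(4c)$. Since $\rho_{|F|}\ge\rho_c=r/c$, equation (8) gives

$$\mathrm{OPT}-g(F)\ge\frac rc\cdot\frac m{64c}-2\eta\ge\frac{n^2}{4096\,c^2}-2\eta .$$

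Choose $\eta$ small and use $\mathrm{OPT}\le4$. The expected ratio, averaged over the split, is then at most $1-\gamma n^2/c^2$ for small $\gamma$. Some fixed split does no better than the average. ∎

When $d/\log c\to\infty$, the query bound in Theorem 4 is superpolynomial in $N=2c$. For such $d\le c$, the best relative loss with polynomially many queries thus lies between $\Omega(d^2/c^2)$ and $O(d^2\log^{3/2}c/c^2)$.

**High Dimension.** For $d\ge N$, averaging imposes no restriction on the gain. Let $f$ be any monotone submodular function with $f(\emptyset)=0$. Let $\omega_0=0$, let $\omega_i$ be the $i$-th unit vector, and put

$$L(\omega)=-\min_{B\subseteq\mathcal F}\Big[f(B)+Nf(\mathcal F)\sum_{i\in\mathcal F\setminus B}\omega^{(i)}\Big].$$

At $\omega_F$, the bracket equals $f(B)\ge f(F)$ if $B\supseteq F$, and is at least $f(\mathcal F)$ otherwise. Hence $g=f$. Each query is one submodular minimization, so it can be answered from polynomially many values of $f$. The impossibility of a ratio $1-1/e+\varepsilon$ with polynomially many queries, for fixed $\varepsilon>0$ [11, 18], therefore carries over.

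**Bounded Precision.** The models of Section 4.1 have a very wide dynamic range. This cannot be avoided when $c$ is much larger than $d\log c$.

**Proposition 1.** *If an instance has $\omega_1,\dots,\omega_N\in\{0,\dots,2^b-1\}^d$ and $2^c>(c+1)(c2^b)^d$, then $g(G_c)=g(\mathcal F)$.*

*Proof.* By the pigeonhole principle, two distinct subsets of $G_c$ have the same size and the same sum of models. Removing their intersection gives disjoint nonempty sets $A,A'$ with $\omega_A=\omega_{A'}=\omega_{A\cup A'}$.

Let $j$ be the last member of $A\cup A'$ chosen by FDSS, say $j\in A'$. Then

$$\Delta(j|A)\le g(A\cup A')-g(A)=0 .$$

By submodularity, $j$ had marginal gain zero when it was chosen. All other sources then had marginal gain zero as well, so FDSS had already reached $g(\mathcal F)$. ∎

## 5 Conclusion

We studied data source selection when the gain comes from a convex loss at the averaged model and is monotone and submodular. For $16\le d\le c$, the worst-case relative loss of FDSS is $\Theta(d/c)$. Subgradient queries allow a loss of $O(d^2\log^{3/2}N/c^2)$. This is optimal up to the logarithmic factor for $\log c\ll d\le c$. It remains open whether that factor can be removed, and whether the same ratio can be reached using only the values $g(F)$.

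The idea of validating averaged models during selection is also used outside the submodular setting [19], and other submodular client selection methods optimize surrogate objectives instead [2, 8]. Our bounds apply only to gains of the form in Definition 1.
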